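# The Number of Minimum-Cost Flows Needed for Concurrent Flow with Uniform Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldberg's algorithm builds an $\epsilon$-optimal concurrent flow by averaging minimum-cost flows of single commodities. We ask how many basic minimum-cost flows must be averaged. Consider directed networks with $n$ nodes, $k\ge4$ commodities and uniform capacities, where $\epsilon\le 1/100$ and $n$ is at least a fixed power of $k/\epsilon$. If the subproblem capacities are scaled by the optimal congestion, the worst-case answer is
$$\Theta\Big(k\cdot\min\Big\{\frac k\epsilon,\ \frac{\sqrt{k\log n}}{\epsilon},\ \frac{\log n}{\epsilon^2}\Big\}\Big).$$
If each subproblem may use its own scaling, the term $k\epsilon^{-2}\log n$ of Goldberg's bound is still optimal once $k$ is a large enough power of $1/\epsilon$. For $k$ between a constant and $1/\epsilon$, about $k^{3/2}/\epsilon$ flows are still needed on networks of quasi-polynomial size. The upper bound is an existence result, not a running time.

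## 1 Introduction

In the *concurrent flow* problem, $k$ commodities must be routed through a network with $n$ nodes and $m$ arcs so that the congestion, the largest ratio of flow to capacity, is as small as possible. We denote its minimum by $\lambda^*$ and look for a flow of congestion at most $(1+\epsilon)\lambda^*$.

The algorithm of Leighton et al. [10] repeats one step. It selects a commodity, computes a minimum-cost flow for it with all capacities multiplied by a number $\lambda$, and moves a fraction of the commodity onto this flow. Goldberg [6] showed that if the commodity is selected uniformly at random, an expected $O(k(\epsilon^{-2}\log\frac n\epsilon+\log n\log k))$ steps suffice. Radzik [12] matched this with a deterministic rule.

Later improvements in $\epsilon$ changed the subproblem. Bienstock and Iyengar [2] use quadratic costs. Chen, Graur, and Sidford [4] use $m^{o(1)}k/\epsilon$ single-commodity computations with convex costs.

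The usual evidence that linear subproblems cannot do better is a theorem of Klein and Young [9]. They exhibit packing problems with $m$ constraints on which any Dantzig–Wolfe method needs $\Omega(\epsilon^{-2}\log m)$ iterations. Their instances are random matrices, however, and not networks. The difference matters because paths that share an arc can be spliced, and because flow polytopes have integrality properties.

In this paper we ask how many rerouting steps are needed on actual networks if the commodities, lengths, and fractions are all chosen as well as possible. We consider directed networks with uniform capacities and subroutines that return basic solutions. Let
$$\tau=\min\Big\{\frac k\epsilon,\ \frac{\sqrt{k\log n}}{\epsilon},\ \frac{\log n}{\epsilon^2}\Big\}.$$
We show that $O(k\tau)$ steps suffice for any fixed $\lambda\in[\lambda^*,2\lambda^*]$. We also show that $\Omega(k\tau)$ steps can be necessary for $\lambda=\lambda^*$, provided $k\ge4$, $\epsilon\le1/100$, and $n\ge(k/\epsilon)^C$ for a constant $C$. In this setting the Klein–Young bound therefore holds for flows exactly when $k=\Omega(\epsilon^{-2}\log n)$. Below that threshold the count is linear in $1/\epsilon$ but superlinear in $k$.

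Goldberg's algorithm changes $\lambda$ as it runs, so we also prove two lower bounds that allow a different $\lambda$ at every step. For small $\epsilon$ and $k\ge\epsilon^{-C}$, there are networks of size polynomial in $k$ that need $\Omega(k\epsilon^{-2}\log n)$ steps. Thus no selection rule or length function improves this term of Goldberg's bound. For small $\epsilon$ and every $k$ above a constant, there are networks of quasi-polynomial size that need
$$\Omega\Big(\frac{k}{\log^2(1/\epsilon)}\cdot\min\Big\{\frac{k^{1/2}}{\epsilon},\ \frac{k^{1/4}}{\epsilon^{5/4}},\ \frac1{\epsilon^2}\Big\}\Big)$$
steps. This meets the upper bound within logarithmic factors unless $\epsilon^{-1}<k<\epsilon^{-3}$.

Our lower bounds follow the plan of [9], which is to show by a union bound that a random instance has no good solution of small support. To control splicing we use layered graphs whose directions are in convex position. This device appears in Hesse [7], and related labelings are used for routing with congestion in [5]. Martens and Skutella [11] give a lower bound for selecting one path per commodity. The additional difficulty here is that few commodities must carry many routes, so the network necessarily contains spliced paths. Our upper bound combines integer decomposition [1] with randomized rounding [13].

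Section 2 defines the model, and Section 3 proves the upper bound. Section 4 describes the networks, and Section 5 analyzes them for $\lambda=\lambda^*$. Section 6 treats arbitrary $\lambda$. Section 7 discusses the scope of the results.

## 2 Definitions and Notation

An instance is a directed graph without parallel arcs in which every arc has capacity one, together with commodities $(s_i,t_i,d_i)$, where $d_i>0$ is real. A multicommodity flow $f$ consists of an $s_i$–$t_i$ flow $f_i$ of value $d_i$ for each $i$. The *load* of an arc $e$ is $\sum_i f_i(e)$. The flow is *$\epsilon$-optimal* if all loads are at most $(1+\epsilon)\lambda^*$. We assume $0<\epsilon\le1$.

Let $P_i(\lambda)$ be the polytope of $s_i$–$t_i$ flows of value $d_i$ with $0\le f_i\le\lambda$. We call its vertices *$\lambda$-basic flows*. A point of $P_i(\lambda)$ is a vertex if and only if the arcs with $0<f_i(e)<\lambda$ contain no undirected cycle.

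A *rerouting step* chooses $i$, $\lambda$, a length function $\ell\ge0$, and $\sigma\in[0,1]$. It obtains a $\lambda$-basic flow $f_i^*$ of minimum cost with respect to $\ell$, and replaces $f_i$ by $(1-\sigma)f_i+\sigma f_i^*$. Some minimum-cost flow is always basic, so an algorithm that treats its subroutine as a black box must accept such answers.

A *mixture of size $Q$* is a multicommodity flow in which each $f_i$ is a convex combination of basic flows, with $Q$ basic flows in all. These may belong to different values of $\lambda$. If they all belong to the same value, we speak of a *$\lambda$-mixture*.

The algorithm of [6] starts from scaled maximum flows, which are basic if the maximum flows are integral. After $Q$ rerouting steps it holds a mixture of size at most $k+Q$.

Scaling the demands reduces questions about $P_i(\lambda)$ to the case $\lambda=1$.

**Lemma 2.1** Let $\lambda=1$ and $d_i=q+\phi$, where $q$ is an integer and $0\le\phi<1$.

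(a) Every basic flow is a convex combination of two 0/1 flows of values $\lfloor d_i\rfloor$ and $\lceil d_i\rceil$.

(b) If $g$ and $g'$ are 0/1 flows of values $q$ and $q+1$, then $(1-\phi)g+\phi g'$ is a convex combination of two basic flows supported on the arcs used by $g$ or $g'$.

(c) A basic flow whose support has no directed cycle is the unique minimum-cost flow for some positive length function.

*Proof.* (a) The fractional arcs form a forest, and each leaf has nonintegral supply or demand. So the forest is empty if $\phi=0$, and it is one path from $s_i$ to $t_i$ otherwise. Pushing $-\phi$ or $1-\phi$ units along this path gives the two flows.

(b) A conformal decomposition of $g'-g$ contains the signed incidence vector $p$ of a simple $s_i$–$t_i$ path. Both $g+p$ and $g'-p$ are 0/1 flows, and
$$(1-\phi)g+\phi g'=(1-\phi)\,(g+\phi p)+\phi\,(g'-(1-\phi)p).$$
The two flows on the right have value $d_i$ and are fractional only on $p$.

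(c) Let $y$ number the nodes from $1$ to $n$ in a topological order of the support. Give an arc $(v,w)$ length $2(y(w)-y(v))-1$ if it is saturated, $2(y(w)-y(v))$ if it is fractional, and $2n$ if it is empty. With respect to the potentials $2y$, the reduced costs are negative, zero, and positive, respectively. Hence every minimum-cost flow agrees with the given flow outside a forest, and therefore everywhere. ■

## 3 Short Mixtures

Averaging $T$ independent samples approximates a flow with error of order $1/\sqrt T$. For a single commodity, integrality gives error $1/T$.

**Lemma 3.1** Let $f_i\in P_i(1)$ have acyclic support, and let $T$ be a positive integer. There is a random flow $f_i'$ with mean $f_i$ such that $|f_i'(e)-f_i(e)|\le1/T$ for every arc $e$, and $f'_i$ is a convex combination of at most $4T$ vertices of $P_i(1)$ with acyclic support.

*Proof.* Suppose first that $d_i=q+\phi\ge1$, with $q$ and $\phi$ as in Lemma 2.1. By flow integrality, $Tf_i$ is the mean of a random integral flow $h$ in which every arc value, and the flow value, is rounded up or down.

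If $Td_i$ is an integer, put $f_i'=h/T$. Otherwise let $\rho$ be the fractional part of $Td_i$. Sample $h^-$ and $h^+$ from the law of $h$ conditioned on the value being rounded down and up, respectively, and put $f_i'=((1-\rho)h^-+\rho h^+)/T$. In both cases $f_i'$ has value $d_i$, mean $f_i$, and error at most $1/T$. Its support lies in that of $f_i$.

An integral flow with entries in $[0,T]$ and value in $[Tq,T(q+1)]$ is a sum of $T$ 0/1 flows of values $q$ or $q+1$ [1]. To see this, divide it by $T$, round the result to an integral flow, subtract that flow, and use induction. So $f_i'$ is a convex combination of at most $2T$ such 0/1 flows, and those of value $q+1$ have total weight $\phi$.

If $\phi=0$ we are done. Otherwise normalize the weights within each of the two groups, and lay out each group as a partition of $[0,1]$ into intervals. The common refinement expresses $f_i'$ as a convex combination of at most $2T$ flows of the form $(1-\phi)g+\phi g'$. Now apply Lemma 2.1(b).

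If $d_i<1$, apply the above to the acyclic unit flow $f_i/d_i$ and multiply the result by $d_i$. This gives an average of $T$ flows along single paths, and these are basic. ■

**Theorem 3.2** For every instance with unit capacities and every $\lambda\in[\lambda^*,2\lambda^*]$, there is an $\epsilon$-optimal $\lambda$-mixture of size $O(k\tau)$. It can be reached from any flow by $O(k\tau)$ rerouting steps, each of which has a unique minimum-cost flow.

*Proof.* Scale the demands so that $\lambda=1$. Then $1/2\le\lambda^*\le1$. Take an optimal flow $f$ in which every $f_i$ is acyclic. It suffices to raise no load by more than $\epsilon/2$.

Apply Lemma 3.1 to the commodities independently. No load rises by more than $k/T$, so $T=\lceil 2k/\epsilon\rceil$ suffices.

By Hoeffding's inequality, a given load rises by more than $\epsilon/2$ with probability at most $\exp(-\epsilon^2T^2/8k)$. Since $m<n^2$, some $T=O(\sqrt{k\log n}/\epsilon)$ also suffices.

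For the third bound, write each $f_i$ as a convex combination of basic flows and average $T$ independent samples from it. A load is then a sum of independent variables in $[0,1/T]$, and its mean is at most one. It rises by more than $\epsilon/2$ with probability at most $\exp(-\epsilon^2T/12)$. So some $T=O(\epsilon^{-2}\log n)$ suffices.

All the basic flows used have acyclic support, so Lemma 2.1(c) provides the lengths. Positive weights $w_1,w_2,\dots$ for one commodity are obtained by using $\sigma=w_j/(w_1+\dots+w_j)$ in its $j$th step. ■

## 4 Network Description

**Directions** We use a finite set of *directions* $a$. Each has a vector $v_a\in\mathbb Z^r$, a positive integer weight $\mu_a$, and an integer linear form $\psi_a$ with some coefficient equal to $\pm1$. We require, for some integer $\Gamma$, that
$$1\le\psi_a(v_a-v_b)\le\Gamma\qquad\text{for all }b\ne a. \tag{1}$$
There are $K$ *main* directions, each of weight one, and possibly one more direction.

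The other parameters are positive integers $L,D,W,M$ such that $W$ divides $M$ and $M\ge W+\Gamma L$. Let $B=M^r$.

**Sites and lines** The network has $L$ layers. Layer $t$ has a *site* $(t,p)$ for every $p\in\mathbb Z_M^r$. Each site consists of $D$ disjoint arcs called *hubs*.

For each direction $a$ and each $p$, the *line* $(a,p)$ visits the sites $(t,\,p+(t-1)v_a)$ for $1\le t\le L$. Every site lies on exactly one line of each direction. The *height* of the line $(a,p)$ is $\psi_a(p)\bmod M$. Each direction has $B/M$ lines of each height.

**Routes** Each line has a start node, an end node, and $D$ *routes* between them. For each site and each line through it, a permutation assigns the $D$ routes of the line to the $D$ hubs of the site. A route runs from the start node through its $L$ hubs to the end node, along $L+1$ connecting arcs of its own. The permutations will be chosen independently and uniformly at random.

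**Commodities** Cut $\{0,\dots,M-1\}$ into blocks of $W$ consecutive heights. There is one commodity for each direction $a$ and each block, and it owns the corresponding lines. Its source is joined to the start node of each of these lines by $\mu_a$ arc-disjoint paths of two new arcs. The end nodes are joined to its sink in the same way. Its demand is $\mu_aWB/M$, which equals the number of arcs leaving the source.

Lines, routes, and commodities of main directions are also called main. There are $KB$ main lines and $k'=KM/W$ main commodities, each of demand $KB/k'$. The network is acyclic, and $\lambda^*\ge1$.

A path of a commodity with direction $a$ may pass between two layers along a connecting arc of another direction. We call this a *stray step*. A path without stray steps follows a route.

**Lemma 4.1** Suppose that $f_i\le1+\eta$ on every arc. In any path decomposition of $f_i$, the number of stray steps, weighted by flow, is at most $\eta(W-1)d_i$. In particular, $f_i$ uses only routes if $\eta=0$ or $W=1$.

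*Proof.* Let $a$ be the direction of commodity $i$. Consider a path that enters by a line of height $h$, takes steps in directions $b_1,\dots,b_{L-1}$, and leaves by a line of height $h'$. Then
$$h-h'\equiv\sum_t\psi_a(v_a-v_{b_t})\pmod M .$$
The left side lies in $(-W,W)$ and the right side lies in $[0,\Gamma L)$, so the two are equal. By (1), the path has at most $h-h'$ stray steps.

Shift the heights of the block to $0,\dots,W-1$. Let $x_h$ and $y_h$ be the amounts of flow that enter and leave at height $h$. Each is at most $(1+\eta)d_i/W$, and $\sum_hy_h=d_i$. So the weighted number of stray steps is at most
$$\sum_hh(x_h-y_h)\le(W-1)\sum_h\Big(\frac{(1+\eta)d_i}{W}-y_h\Big)=\eta(W-1)d_i .\qquad■$$

**Lemma 4.2** In a mixture of size $Q$, the flow of the main commodities can be decomposed into at most $2QKB/k'$ paths.

*Proof.* The polytope $P_i(\lambda)$ is empty for $\lambda<1$, and a main demand $d_i=KB/k'$ is an integer. By Lemma 2.1(a), a $\lambda$-basic flow decomposes into at most $2\lceil d_i/\lambda\rceil\le2d_i$ paths. ■

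## 5 Network Analysis

In this section the directions are $0,1,\dots,K$, with
$$v_a=(a,a^2),\qquad \psi_a(x,y)=2ax-y .$$
Since $\psi_a(v_a-v_b)=(a-b)^2$, condition (1) holds with $\Gamma=K^2$. Directions $1,\dots,K$ are main. We take $D>K$ and $\mu_0=D-K$. Sending $\mu_a/D$ along every route of direction $a$ gives every hub load one, so $\lambda^*=1$.

The next lemma shows that a good flow must use a constant fraction of the main routes.

**Lemma 5.1** Let $\epsilon\le1/2$ and $0<\delta\le1$. Suppose that $D$ is even,
$$K<D\le\frac{\delta K}{12\epsilon},\qquad\text{and}\qquad L\ge12(D/\epsilon)^5e^{\delta^2K}.$$
Then the permutations can be chosen so that every $\epsilon$-optimal flow that uses only routes uses more than $KBD/4$ main routes.

*Proof.* Describe a flow along routes by the vector $x$ of its route values. Call a main line *sparse* if $x$ is positive on at most $D/2$ of its routes. Call $x$ a *candidate* if its entries lie in $[0,2]$, they sum to $BD$, and the sparse lines carry at least $KB/4$. This definition does not involve the permutations.

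An $\epsilon$-optimal flow on at most $KBD/4$ main routes is a candidate. Indeed, at most $KB/2$ main lines are not sparse, and each of them carries at most $3/2$.

Fix a candidate $x$. Choose the permutations and one site uniformly at random, and let $Y$ be the load of the first hub of that site. Then $E[Y]=1$ and $0\le Y\le2(K+1)\le2D$.

We compare this distribution with a second one, $\Pr'$. For every sparse line, fix a set of $D/2$ routes that contains all its used routes. Under $\Pr'$ the site is still uniform. Each sparse line through it independently sends a given route to the first hub with probability $(1+\delta)/D$ if the route is in the set, and $(1-\delta)/D$ otherwise. The other lines behave as before. This multiplies the expected contribution of every sparse line by $1+\delta$, so
$$E'[Y]\ge1+\frac{\delta K}{4D}\ge1+3\epsilon .$$
It follows that $\Pr'[Y>1+2\epsilon]\ge\epsilon/2D$. The density of $\Pr'$ with respect to $\Pr$ has second moment at most $(1+\delta^2)^K$. By the Cauchy–Schwarz inequality,
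$$\Pr[Y>1+2\epsilon]\ge\frac{\epsilon^2}{4D^2}\,e^{-\delta^2K}.$$

The left side is an average over the $LB$ sites, and the loads at different sites are independent. So the probability that $x$ gives every hub a load of at most $1+2\epsilon$ is at most
$$\exp\Big(-LB\,\frac{\epsilon^2}{4D^2}\,e^{-\delta^2K}\Big)\le\exp(-3BD^3/\epsilon^3).$$

There are at most $BD^2$ routes. Hence the candidates can be covered by at most $(3D/\epsilon)^{BD^2}\le\exp(3BD^3/\epsilon)$ cubes of side $\epsilon/D$. Pick one candidate from each cube that contains one. By the union bound, there are permutations for which every picked candidate gives some hub a load above $1+2\epsilon$. Within a cube, the load of a hub varies by at most $(K+1)\epsilon/D\le\epsilon$. For these permutations no candidate is $\epsilon$-optimal. ■

**Choice of parameters** Let $\epsilon\le1/100$, $\nu\ge1$, and $1\le K\le\nu/(100\epsilon)^2$. Put $\delta=\min\{1,\sqrt{\nu/K}\}$, so that $\delta\ge100\epsilon$ and $\delta^2K\le\nu$. Let $D$ be the largest even integer not exceeding $\delta K/(12\epsilon)$, and let $L=\lceil12(D/\epsilon)^5e^\nu\rceil$. Then Lemma 5.1 applies, and
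$$D=\Theta\big(\min\{K,\sqrt{K\nu}\}/\epsilon\big). \tag{2}$$
By Lemma 4.2, every $\epsilon$-optimal mixture that uses only routes has size
$$Q>k'D/8. \tag{3}$$

**Theorem 5.2** There is a constant $C$ with the following property. For all $\epsilon\le1/100$, $k\ge4$, and $n\ge(k/\epsilon)^C$, there is an acyclic unit-capacity instance with $n$ nodes and $k$ commodities in which every $\epsilon$-optimal $\lambda^*$-mixture has size $\Omega(k\tau)$.

*Proof.* Take
$$\nu=\tfrac16\ln n,\qquad K=\min\big\{\lfloor k/2\rfloor-1,\ \lfloor\nu/(100\epsilon)^2\rfloor\big\},\qquad W=\Gamma L,\qquad M=2W.$$
By (2), $D=\Omega(\tau)$. The network has $2K+2\le k$ commodities, of which $2K$ are main. In a $\lambda^*$-mixture every $f_i$ is at most one on every arc. By Lemma 4.1 with $\eta=0$, the mixture uses only routes, so (3) holds.

Take $\lfloor k/(2K+2)\rfloor$ disjoint copies of the network. Bring the number of commodities up to $k$ by adding unit demands on isolated arcs. We still have $\lambda^*=1$, and at least $k/4$ commodities are main. Summing (3) over the copies gives the bound.

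Since $B=4K^4L^2$ and $K<D\le k/\epsilon$, the number of nodes is
$$O(kLBD)=(k/\epsilon)^{O(1)}e^{3\nu}=(k/\epsilon)^{O(1)}\sqrt n .$$
This is at most $n$ if $C$ is large, and isolated nodes make up the difference. ■

Theorems 3.2 and 5.2 together give the bound $\Theta(k\tau)$.

## 6 Arbitrary Subproblem Capacities

If $\lambda>\lambda^*$ is allowed, a commodity can overload some arcs at its source and sink, and Lemma 4.1 then permits stray steps. With many commodities we can exclude them by taking $W=1$.

**Theorem 6.1** There is a constant $C$ with the following property. For all $\epsilon\le1/100$ and $k\ge\epsilon^{-C}$, there is an acyclic unit-capacity instance with $k$ commodities and $n=k^{O(1)}$ nodes in which every $\epsilon$-optimal mixture has size $\Omega(k\epsilon^{-2}\log n)$.

*Proof.* Use the network of Section 5 with $\nu=\frac12\ln k$, $K=\lfloor\nu/(100\epsilon)^2\rfloor$, $W=1$, and $M=\Gamma L+1$. By (2), $D=\Theta(\epsilon^{-2}\log k)$. The number of commodities is $(K+1)M=(\nu/\epsilon)^{O(1)}\sqrt k$, which is at most $k$ if $C$ is large. The number of nodes is $k^{O(1)}$. By Lemma 4.1 every flow uses only routes, so (3) holds for all $\epsilon$-optimal mixtures. Take disjoint copies as before. ■

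With few commodities we need a small $L$, so we must use all the hubs of a site and not only the first one. We must also count flows that have stray steps. We modify the network for these purposes.

**Modified network** Let $K=2^r\ge2$. The directions are the vectors $v_a\in\{0,1\}^r$, and all of them are main. Put $\psi_a(x)=\sum_j(2v_{a,j}-1)x_j$. Then $\psi_a(v_a-v_b)$ is the Hamming distance of $v_a$ and $v_b$, so (1) holds with $\Gamma=r$. Let $D\ge2K$ be a sufficiently large multiple of 8, and let $\beta=K/D$.

The main commodities give the hubs an average load of $\beta$. We fill the remaining capacity with $O(1)$ new commodities per layer. As in Itai [8], we tie flow values together by making them share saturated arcs.

For a layer with hub set $U$, take a simple cubic bipartite graph $H$ with sides $U$ and $U'$. We require that every set $S$ of at most half the vertices has at least $c_0|S|$ outgoing edges, for an absolute constant $c_0>0$. Such graphs exist in all large sizes, because the second eigenvalue of a random cubic bipartite graph is at most $2\sqrt2+o(1)$ with high probability [3].

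Split the edges of $H$ into three perfect matchings, and create one arc for each edge. For every vertex $v$, link the arcs of its three edges, in the order of the matchings, into a directed path called the *track* of $v$. If $v\in U$, the track begins with the hub $v$ and then visits these three arcs.

Color $H$ with $O(1)$ colors so that distinct vertices get different colors if they are on different sides or within distance three. Each color is a commodity. Its source is joined to the beginnings of its tracks, and their ends are joined to its sink. Its demand is $1-\beta$ per track on the side $U$, and $\beta$ per track on the side $U'$.

A path of such a commodity defines a trail of at most three edges in $H$ whose ends have the same color. The trail is therefore closed, and it is empty because $H$ is simple and bipartite. So the new commodities use only their own tracks. The main commodities gain no new paths. The uniform flow shows that $\lambda^*=1$.

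**Lemma 6.2** In an $\epsilon$-optimal flow, let $g(h)$ be the load that the main commodities put on the hub $h$. Then every layer satisfies $\sum_{h\in U}|g(h)-\beta|\le C_1\epsilon BD$, where $C_1$ is an absolute constant.

*Proof.* If $N$ numbers have mean one and are at most $1+\epsilon$, their distances from one sum to at most $2\epsilon N$. We use this fact twice.

Let $z_v$ be the flow on the track of $v$. Put $y_v=z_v-(1-\beta)$ for $v\in U$ and $y_v=\beta-z_v$ for $v\in U'$. The arc of an edge $vw$, with $v\in U$, has load $1+y_v-y_w$, and these loads have mean one. Hence $\sum_{vw}|y_v-y_w|\le6\epsilon BD$.

Applying expansion to the level sets of $y$ gives $\sum_v|y_v-\bar y|\le6\epsilon BD/c_0$, where $\bar y$ is a median of $y$. Since $y$ has mean zero, $\sum_v|y_v|\le12\epsilon BD/c_0$.

The hub $h$ has load $1+(g(h)-\beta)+y_h$, and these loads also have mean one. The lemma follows with $C_1=2+12/c_0$. ■

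The main flow arrives at a site in $K$ *bundles*, one for each line through the site. A bundle is the vector of flow values on the $D$ connecting arcs of that line into the site, indexed by route. The permutations of the site distribute the entries of the bundles to the hubs.

Call a bundle *dense* if more than $D/4$ of its entries are positive. Call a site *thin* if its dense bundles carry at most $K/4$ in total. Call a site *calm* if its hubs satisfy $\sum_h|g(h)-\beta|\le\gamma\sqrt K$, where $\gamma=10^{-6}$.

**Lemma 6.3** Fix the bundles of a thin site and choose its permutations at random. Then the site is calm with probability at most $e^{-\gamma D}$.

*Proof.* We may assume that some outcome is calm. Then the entries sum to at least $0.99K$. A hub that receives an entry larger than $2\beta$ has $g(h)\le2|g(h)-\beta|$, so such entries sum to at most $0.02K$. Call an entry *useful* if it is at most $2\beta$ and its bundle is not dense. The useful entries sum to at least $K/2$.

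Reveal the entries sent to the first $D/8$ hubs, one hub at a time. Suppose that the deviations $|g(h)-\beta|$ revealed so far sum to at most $\gamma\sqrt K$. Then the revealed entries sum to at most $K/4$, so the remaining useful entries sum to at least $K/4$.

The next load is $S=\sum_aX_a$, where the $X_a$ are independent and $X_a$ is uniform on the remaining entries of bundle $a$. If this bundle is not dense, then $\Pr[X_a=0]\ge1/2$. Let $S'=\sum_aX_a'$ be an independent copy of $S$. Let $Y$ be the sum of those $X_a$ that are useful and have $X_a'=0$. Then
$$E[Y]\ge\beta/8,\qquad \mathrm{Var}[Y]\le2\beta E[Y]\le16E[Y]^2 .$$
By the Paley–Zygmund inequality, $Y\ge\beta/16$ with probability at least $1/68$.

Let $w_a=|X_a-X_a'|$. Since $\sum_aw_a\ge Y$, with probability at least $1/68$ we have
$$\|w\|_2\ge\frac{\beta}{16\sqrt K}=\frac{\sqrt K}{16D}.$$
Given $w$, the difference $S-S'$ is a sum of the $w_a$ with independent uniform signs, so its fourth moment is at most $3\|w\|_2^4$. The Paley–Zygmund inequality then gives $|S-S'|\ge\|w\|_2/2$ with probability at least $3/16$. Therefore
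$$\Pr\Big[|S-\beta|\ge\frac{\sqrt K}{64D}\Big]\ge\frac12\cdot\frac1{68}\cdot\frac3{16}>\frac1{800}.$$

Count a hub as a success if this event occurs, or if the earlier deviations already sum to more than $\gamma\sqrt K$. The number of successes dominates a binomial variable with mean $D/6400$. A calm site has at most $64\gamma D<D/12800$ successes. By Chernoff's bound, this has probability at most $e^{-D/51200}\le e^{-\gamma D}$. ■

There are too many flows with stray steps for a direct union bound, since paths with little flow may stray often. We round the path values first.

**Lemma 6.4** There are positive constants $c_2$ and $C_2$ with the following property. Suppose that
$$\max\{2K,C_2\}\le D\le c_2\sqrt K/\epsilon,\qquad \epsilon W\le1/100,\qquad L=\lceil C_2Kr\rceil .$$
Then the permutations can be chosen so that in every $\epsilon$-optimal flow, every path decomposition of the main commodities has more than $KBD/800$ paths.

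*Proof.* Fix any permutations, and suppose that an $\epsilon$-optimal flow has a decomposition with at most $KBD/800$ main paths.

By Lemma 4.1, the weighted number of stray steps is at most $KB/100$. Each layer has at most $KB/200$ dense bundles. The paths without stray steps put at most $1+\epsilon\le2$ on a bundle, and the other paths carry at most $KB/100$ in total. So the dense bundles of a layer carry at most $KB/50$.

Let $\theta=(\gamma/800)^2$ and $c_2=\gamma/(800C_1)$. Round each path value to an adjacent multiple of $\theta/D$, independently and without bias. The new load $g'(h)$ has mean $g(h)$ and variance at most $\theta g(h)/D$. The average of $g$ over the hubs is $\beta$. So Lemma 6.2 and the concavity of the square root give
$$E\Big[\sum_h|g'(h)-\beta|\Big]\le LB\big(C_1\epsilon D+\sqrt{\theta K}\big)\le\frac{\gamma LB\sqrt K}{400},$$
where the sum is over all hubs. Rounding creates no new dense bundles. By Markov's inequality, some outcome has all three of the following properties.

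1. The sum $\sum_h|g'(h)-\beta|$ is at most $\gamma LB\sqrt K/100$.
2. The dense bundles of all layers carry at most $0.08\,LKB$.
3. The weighted number of stray steps is at most $0.04\,KB$.

By properties 1 and 2, at least half of the $LB$ sites are both thin and calm for the rounded flow. By property 1, the rounded paths carry at most $2KB$ in total. Split them into *units* of value $\theta/D$. There are at most $N=\lceil2KBD/\theta\rceil$ units, and by property 3 they make at most $N$ stray steps in all.

A *plan* is a multiset of at most $N$ units, each with a starting route and a sequence of $L-1$ directions, such that there are at most $N$ stray steps in all. Plans do not refer to the permutations. A plan and the permutations together determine the hubs that each unit visits. We have shown that some plan makes half of the sites thin and calm. It remains to find permutations for which no plan does so.

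There are at most $2^{KBD+N}$ ways to choose how many units start on each route. The stray steps form a set of at most $N$ among $NLK$ triples (unit, layer, direction), which gives at most $(eLK)^N$ choices. Hence the number of plans is $\exp(O(KBD\log(LK)))$.

Fix a plan and a set of at least $LB/2$ sites. Reveal random permutations site by site, in order of layers. The bundles of a site are determined by the earlier layers. By Lemma 6.3, all sites of the set are thin and calm with probability at most $e^{-\gamma DLB/2}$.

There are at most $2^{LB}$ such sets. If $C_2$ is large, the total probability over all plans and sets is at most
$$\exp\big(O(KBD\log(LK))-\gamma DLB/4\big)<1 .\qquad■$$

**Theorem 6.5** There are positive constants $\epsilon_0$ and $k_0$ with the following property. For all $\epsilon\le\epsilon_0$ and $k\ge k_0$, there is an acyclic unit-capacity instance with $k$ commodities and $k\cdot\exp(O(\log^2(1/\epsilon)))$ nodes in which every $\epsilon$-optimal mixture has size
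$$\Omega\Big(\frac{k}{\log^2(1/\epsilon)}\cdot\min\Big\{\frac{k^{1/2}}{\epsilon},\ \frac{k^{1/4}}{\epsilon^{5/4}},\ \frac1{\epsilon^2}\Big\}\Big).$$

*Proof.* Let $K=2^r\le(c_2/4\epsilon)^2$, with $r\ge1$. Let $D$ be the largest multiple of 8 not exceeding $c_2\sqrt K/\epsilon$, and let $L$ be as in Lemma 6.4. Put $W=\min\{\lfloor1/(100\epsilon)\rfloor,\,rL\}$. Let $M$ be the least multiple of $W$ that is at least $W+rL$.

If $\epsilon_0$ is small, Lemma 6.4 applies. By Lemma 4.2, every $\epsilon$-optimal mixture has size greater than $k'D/1600$.

Since $M/W=O(1+\epsilon rL)$, the number of commodities is
$$k'+O(L)\le C_3(K+\epsilon K^2)r^2$$
for a constant $C_3$. Since $k'\ge2K$, a fraction $\Omega(1/r)$ of them are main.

Take the largest admissible $K$ with $C_3(K+\epsilon K^2)r^2\le k$. It exists if $k_0$ is large and $\epsilon_0$ is small. With $\Lambda=\log(1/\epsilon)$, we have $r=O(\Lambda)$ and
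$$K=\Omega\big(\Lambda^{-2}\min\{k,\ \sqrt{k/\epsilon},\ \epsilon^{-2}\}\big).$$

Take disjoint copies as in Theorem 5.2. The instance has $\Omega(k/\Lambda)$ main commodities, so every $\epsilon$-optimal mixture has size $\Omega(kD/\Lambda)$. Substituting $D=\Theta(\sqrt K/\epsilon)$ gives the bound. Finally, $B\le(3rL)^r=\exp(O(\Lambda^2))$, which gives the number of nodes. ■

## 7 Remarks

The lower bounds concern only the form of the output. They hold for randomized algorithms, for algorithms that know an optimal flow in advance, and for algorithms that recompute the weights of all earlier flows at every step. They do not apply if the subproblem may have convex costs or individually modified capacities. In particular, with $k=\lfloor1/\epsilon\rfloor$ and $n$ polynomial in $k$, Theorem 5.2 shows that the $m^{o(1)}k/\epsilon$ convex subproblems of [4] cannot be replaced by an average of equally many basic flows at capacity $\lambda^*$.

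The lengths in Theorem 3.2 are computed from an optimal flow, so the theorem does not give a faster algorithm. It shows that for few commodities and uniform capacities, no argument based on the size of the output can prove an $\epsilon^{-2}$ lower bound. We do not know whether a simple rule for choosing the lengths attains $O(k\tau)$ steps.

Three cases remain open. For arbitrary $\lambda$ and $\epsilon^{-1}<k<\epsilon^{-3}$, Theorems 3.2 and 6.5 differ by a factor of up to $\epsilon^{-1/4}$, apart from logarithms. For nonuniform capacities, we have not proved the first two terms of the upper bound, since Lemma 3.1 relies on 0/1 flows. For undirected networks, our lower bounds do not apply, since Lemma 4.1 uses the directions of the arcs.
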